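# Nonparametric adaptive control beyond the RKHS: exact tracking, randomized algorithms, and sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of kernel-based adaptive control requires the unknown dynamics to lie in the controller's reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, this excludes even a nonzero constant. We remove the requirement from the convergence theorem of Boffi, Tu, and Slotine. Using the same kernel and the same learning signal, a multilevel adaptive law tracks exactly for every locally Lipschitz uncertainty in the locally uniform closure of the RKHS. For a universal kernel, this means every locally Lipschitz uncertainty. No bound on the uncertainty is needed, and the adaptation gain stays finite. A change of law is unavoidable: for every uncertainty that locally fails to lie in the RKHS, the original law has unbounded error on some admissible system. We also obtain exact tracking with a number of random features that grows arbitrarily slowly. Finally, for exponentially stable error dynamics and uncertainties of smoothness $s\ge1$ in dimension $n$, we achieve an error in $L^p$ for all $p>\max\{2,n/s\}$, and we show that no deterministic causal law with finite gain has a smaller threshold.

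## 1 Introduction

Kernel methods free adaptive control from a fixed list of basis functions. Boffi, Tu, and Slotine (2022), henceforth BTS, showed that integrating a kernel against a Lyapunov-based learning signal along the trajectory gives exact asymptotic tracking. The method needs no excitation, no derivative of the error, and no switching term. It does need the uncertainty $h$ to lie in the RKHS $\mathcal H$, because the proof uses $\|u-h\|_{\mathcal H}^2$ in its Lyapunov function.

This hypothesis is much stronger than approximability. The Gaussian RKHS approximates every continuous function on compact sets, but its elements are analytic and vanish at infinity. It contains neither $\sin(x)\operatorname{erf}(x)$ nor $x^4/4$, the two uncertainties in the control simulations of BTS. The usual remedy for such a mismatch is a deadzone, which requires a bound on the approximation error and gives up exact convergence.

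We show that approximability is enough. The uncertainty is split into pieces that shrink in the uniform norm, although their RKHS norms may explode. Each piece is learned by a saturated copy of the kernel law, and the copies share one learning rate according to the size of the tracking error.

Section 2 places the results in the literature, and Section 3 fixes the setting. Section 4 presents the law and the main theorem. Section 5 develops finite-dimensional versions with rates, and Section 6 gives matching negative results. Proofs appear in the appendices.

## 2 Related Work and Summary of Contributions

**Adaptive control in an RKHS.** The closest result is Theorem 4.5 of BTS, which proves exact tracking for $h\in\mathcal H$. Later work treats finite-dimensional implementations, robust modifications, and constraints, with the uncertainty still in the RKHS (Kurdila et al., 2024; Orlando et al., 2025). Theorem 4.2 below reaches all the conclusions of BTS on the closure of $\mathcal H$. Theorems 6.1 and 6.2(i) show that their law cannot do this, and that the closure is the largest possible class.

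**Finite and growing bases.** Random feature controllers converge to a ball determined by the approximation error (BTS, Theorem 6.4; Lamperski and Lekang, 2024). Multiresolution and self-organizing controllers enlarge the basis online to meet a tolerance (Cannon and Slotine, 1995; Zhao and Farrell, 2007). Theorem 5.3 has no error floor and needs no bound on the approximation error.

**Robust designs.** Exact tracking under unstructured uncertainty is known with a sign term (Patre et al., 2008) or a feedback gain that may grow without bound (Lee and Trenn, 2019). Karafyllis and Krstic (2024) keep the gain bounded and reach an assigned tolerance. We keep the defining feature of the BTS law: the learned function changes at a speed at most proportional to the learning signal.

**Online regression.** With observed function values and unrestricted updates, Lipschitz functions can be learned with finite cumulative $p$-th power error for $p>n$, but not for $p<n$ (Geneson and Zhou, 2023; see also Doron-Arad et al., 2026). Theorems 5.4 and 6.2(ii) identify the threshold in closed loop with finite gain. The lower bound uses the bump construction standard in that literature.

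**Techniques.** Our decomposition of $h$ is chaining, used in online regression by Gaillard and Gerchinovitz (2015). Projecting an integrated gradient is dual averaging (Nesterov, 2009). Weighting adaptation by a function of the Lyapunov function underlies both the deadzones of BTS and barrier designs (Tee et al., 2009; Orlando et al., 2025). Theorem 6.1 exploits the classical drift and bursting mechanism (Anderson, 1985; Sethares et al., 1986). To our knowledge, the capped sharing of the learning rate across levels, and its Lyapunov analysis, are new.

## 3 Problem Formulation

We consider the matched system and error model

$$
\begin{aligned}
\dot x&=f(x,t)+g(x,t)\big(u(x,t)-h(x)\big),\\
\dot e&=f_e(e,t)+g_e(x,t)\big(u(x,t)-h(x)\big),
\end{aligned}\tag{3.1}
$$

where $h:\mathbb R^n\to\mathbb R^d$ is unknown and $e$ is a measured finite-dimensional error. The aim is to follow a bounded trajectory $x_d$. As in Theorem 4.5 of BTS, there is no separate parametric uncertainty.

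### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\varphi\|_X=\sup_{x\in X}|\varphi(x)|$. Balls in $\mathbb R^n$ are closed and have positive radius. The letter $C$ denotes finite constants that may change between occurrences.

For $s=k+\vartheta$ with $k\ge0$ an integer and $0<\vartheta\le1$, the class $\Lambda^s$ consists of the $C^k$ functions whose $k$-th derivatives are locally $\vartheta$-Hölder. Thus $\Lambda^1$ is the class of locally Lipschitz functions.

### 3.2 Assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Regularity).** The functions $f,g,f_e,g_e,h$ are continuous. On bounded sets of their first argument, they are bounded uniformly in $t\ge0$, and Lipschitz in that argument uniformly on bounded time intervals.

**Assumption 3.2 (Error signal).** Along a trajectory on $[0,T)$ with $T\le\infty$, if $e$ is bounded then so is $x-x_d$. If $e(t)\to0$ as $t\to\infty$, then $x(t)-x_d(t)\to0$.

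**Assumption 3.3 (Nominal stability).** We know a $C^1$ function $Q(e,t)$, with $\nabla Q$ regular as in Assumption 3.1, and class-$\mathcal K_\infty$ functions $\rho,\mu_1,\mu_2$ such that
$$
\langle\nabla Q,f_e\rangle+\partial_tQ\le-\rho(|e|),\qquad \mu_1(|e|)\le Q\le\mu_2(|e|).
$$

**Assumption 3.4 (Kernel).** $\mathcal H$ is an RKHS of functions $\mathbb R^n\to\mathbb R^d$ with kernel $\mathsf K$. The evaluation operator $\mathsf{ev}_x:\varphi\mapsto\varphi(x)$ is locally Lipschitz in $x$ in operator norm.

These are the hypotheses of BTS without $h\in\mathcal H$. Continuity in $t$ and the case $T=\infty$ are implicit in their proof. Assumption 3.4 follows from their second moment condition on the feature map.

The *learning signal* is
$$v=g_e(x,t)^{\mathsf T}\nabla Q(e,t).$$

Let $\overline{\mathcal H}$ be the set of locally Lipschitz functions that, on every ball, are uniform limits of elements of $\mathcal H$. It always contains $\mathcal H$. For a universal kernel, such as the Gaussian kernel times the identity matrix, $\overline{\mathcal H}=\Lambda^1$ (Steinwart and Christmann, 2008, Chapter 4).

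**Definition 3.5 (Finite gain).** A closed-loop trajectory has *finite gain* on a ball $X$ if, for some $\Gamma<\infty$,
$$
\|u(\cdot,t)-u(\cdot,t')\|_X\le\Gamma\int_{t'}^t|v(\tau)|\,d\tau\qquad\text{for all }t'\le t.
$$

## 4 Nonparametric adaptive control beyond the RKHS

The input of BTS is
$$
u(x,t)=-\gamma\int_0^t\mathsf K(x,x(\tau))\,v(\tau)\,d\tau.\tag{4.1}
$$
A piece of $h$ with a very large RKHS norm must be learned much faster than the other pieces if the Lyapunov function is to stay finite. However, a piece of small amplitude matters only once the error is small. We therefore slow down the coarse levels as the error shrinks, and cap the rates of the fine levels while it is large.

### 4.1 Multilevel form

Fix a ball $X$, a learning rate $\gamma>0$, and any $\bar Q>Q(e(0),0)$. For $j\ge0$ set
$$
q_j=4^{-j}\bar Q,\qquad \gamma_j=\frac{\gamma}{(j+1)(j+2)},
$$
so that $\sum_j\gamma_j=\gamma$. Let $G_j$ be the supremum of $|v|$ over $x\in X$, $t\ge0$ and $Q(e,t)\le q_j$. Fix a positive $G\ge G_0$.

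**Amplitudes.** Choose a positive, nonincreasing, summable sequence $(a_j)_{j\ge1}$ such that
$$
4|v|\sum_{j\ge1:\ q_j<Q}a_j\le\rho(|e|)\qquad\text{whenever }x\in X,\ Q<\bar Q.\tag{4.2}
$$
One choice is $a_j=2^{-j}\rho(\mu_2^{-1}(q_j))/(4G)$, since $q_j<Q$ implies $\mu_2^{-1}(q_j)<|e|$.

**Levels.** Level $j\ge0$ consists of:

- a Hilbert space $Z_j$ and a locally Lipschitz family of bounded operators $\Psi_j(x):Z_j\to\mathbb R^d$;
- a closed convex set $\mathcal C_j\subseteq Z_j$ containing $0$, with metric projection $\Pi_j$;
- an activation time $T_j$.

We require $C_\Psi:=\sup_j\sup_{x\in X}\|\Psi_j(x)\|<\infty$ and $0=T_0\le T_1\le\cdots\to\infty$. Level $0$ is unconstrained, $\mathcal C_0=Z_0$. For $j\ge1$ we require $\|\Psi_j\alpha\|_X\le a_j$ for all $\alpha\in\mathcal C_j$.

**Weights.** Choose $1=\omega_0=\omega_1\ge\omega_2\ge\cdots>0$. Define $\omega$ on $[0,q_1]$ by linear interpolation of $\omega(q_j)=\omega_j$ for $j\ge1$, with $\omega(0)=\lim_j\omega_j$. On $[q_1,\bar Q)$ set $\omega(q)=3\bar Q/(4(\bar Q-q))$. The learning rates are
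$$
w_0(q)=\gamma_0\,\omega(q),\qquad w_j(q)=\gamma_j\min\{1,\omega(q)/\omega_j\}\quad(j\ge1).
$$
They satisfy $\sum_jw_j(q)\le\gamma\max\{1,\omega(q)\}$.

The *multilevel law* is
$$
u(x,t)=\sum_{j\ge0}\Psi_j(x)\,\Pi_jz_j(t),\qquad
\dot z_j=-\mathbf 1\{t\ge T_j\}\,w_j(Q)\,\Psi_j(x)^*v.\tag{4.3}
$$
The states $z_j$ start at zero unless stated otherwise. All of our positive results rest on the next proposition.

**Proposition 4.1 (Multilevel Lyapunov bound).** *Suppose $h=\sum_{j\ge0}\Psi_j\alpha_j$ on $X$, where $\alpha_j\in\mathcal C_j$ and*
$$
\sum_{j\ge1}\omega_j\left(\frac{\|\alpha_j\|^2}{\gamma_j}+a_jG_jT_j\right)<\infty.\tag{4.4}
$$
*Start (4.3) at a time $t_0$ with $x\in\operatorname{int}X$, $Q<\bar Q$, and finitely many nonzero $z_j$. Then a unique solution exists, with $Q<\bar Q$, up to and including the first time $x$ reaches $\partial X$. If this never happens, the solution exists for all $t\ge t_0$ and:*

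1. *$\sup_tQ<\bar Q$, $\int_{t_0}^\infty\omega(Q)\rho(|e|)\,dt<\infty$, and $e(t)\to0$;*
2. *$u$ is bounded and uniformly continuous on $X\times[t_0,\infty)$, and has finite gain on $X$;*
3. *$z_j$ is bounded whenever $\alpha_j\in\operatorname{int}\mathcal C_j$.*

### 4.2 Main results

Take $Z_j=\mathcal H$ and $\Psi_j(x)=\mathsf{ev}_x$ at every level, with $T_j=j$ and $\mathcal C_j=\{\varphi\in\mathcal H:\|\varphi\|_X\le a_j\}$ for $j\ge1$. Then (4.3) becomes
$$
u(\cdot,t)=\sum_{0\le j\le t}\Pi_j\left(-\int_j^t w_j\big(Q(e(\tau),\tau)\big)\,\mathsf K(\cdot,x(\tau))\,v(\tau)\,d\tau\right).\tag{4.5}
$$
The weights are given in (B.3) and do not depend on $h$.

No operating region has to be known. Begin with the unit ball around $x(0)$. Whenever $x$ reaches the boundary, increase the radius by one, freeze the current function $u(\cdot,t)$, and add to it a fresh copy of the law for the new ball, started from zero with the same $\bar Q$. We call the result the *multilevel kernel law*.

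**Theorem 4.2 (Convergence).** *Under Assumptions 3.1–3.4, fix $\gamma>0$ and $\bar Q>Q(e(0),0)$. For every $h\in\overline{\mathcal H}$, the multilevel kernel law has the following properties.*

1. *The signals $x(t)$, $e(t)$ and $u(x(t),t)$ exist and are bounded on $[0,\infty)$, and $Q<\bar Q$ throughout.*
2. *$u(\cdot,t)\in\mathcal H$ for all $t$, and for $t'\le t$,*
$$
\|u(\cdot,t)-u(\cdot,t')\|_{\mathcal H}\le\int_{t'}^t\bar\gamma(\tau)\,\|\mathsf K(\cdot,x(\tau))v(\tau)\|_{\mathcal H}\,d\tau.
$$
*Here $\bar\gamma$ is bounded and equals $\gamma$ whenever $Q\le\bar Q/4$, hence at all large times. In particular, the gain is finite on every ball.*
3. *$e(t)\to0$ and $x(t)-x_d(t)\to0$.*

*If $\mathsf K$ is universal, these conclusions hold for every locally Lipschitz $h$.*

Thus the input eventually moves no faster in $\mathcal H$ than (4.1) would under the same signals. The interpolation theorem of BTS extends as well.

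**Theorem 4.3 (Interpolation).** *In the setting of Theorem 4.2, suppose that $f_e(0,t)=0$ and that $f_e$ and $g_e$ are uniformly continuous on $S\times[0,\infty)$ for all bounded sets $S$. Then*
$$g_e(x(t),t)\big(u(x(t),t)-h(x(t))\big)\to0.$$

## 5 Randomized and finite-dimensional algorithms

We now replace $\mathcal H$ by finitely many features at each time. Like Theorem 6.4 of BTS, these results use a known approximation region.

**Assumption 5.1 (Known region).** We know a ball $X$ such that $x(t)\in\operatorname{int}X$ whenever $Q<\bar Q$ on $[0,t]$.

For $e=x-x_d$, the ball of radius $\sup_t|x_d(t)|+\mu_1^{-1}(\bar Q)$ about the origin qualifies. Rates require one more condition.

**Assumption 5.2 (Exponential stability).** The functions $\rho(r),\mu_1(r),\mu_2(r)$ are positive multiples of $r^2$, and $|\nabla Q(e,t)|\le C|e|$.

We say that a law *succeeds* for $h$ if the solution is global, $x$, $e$ and $u(x(t),t)$ are bounded, the gain on $X$ is finite, and $e$ and $x-x_d$ tend to zero.

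### 5.1 Random features

Draw $(\xi_i,\theta_i)$ independently from $\nu=\mathsf N(0,\sigma^2I)\otimes\mathsf{Unif}[0,2\pi]$, where $\sigma>0$, and set $\phi_i(x)=\cos(\langle\xi_i,x\rangle+\theta_i)$.

**Theorem 5.3 (Exact tracking with random features).** *Let Assumption 5.1 hold.*

*(i) Let $N(t)$ be any nondecreasing function tending to infinity. For almost every draw, there is a multilevel law built from the $\phi_i$ that succeeds for every locally Lipschitz $h$ and adapts at most $N(t)$ parameters at all large times $t$.*

*(ii) Let Assumption 5.2 also hold, and fix $p\ge2$. There is a multilevel law built from the $\phi_i$ with the following property. For each*
$$h(x)=\int\cos(\langle\xi,x\rangle+\theta)\,\alpha(\xi,\theta)\,d\nu$$
*with $\alpha$ bounded, almost surely the law succeeds, adapts $O(t^{2/p}\log t)$ parameters at time $t$, and gives $e\in L^{p'}$ for every $p'>p$. The law does not depend on $h$ or on a bound for $\alpha$.*

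The exponents in (ii) do not depend on the dimension.

### 5.2 Splines

The projections used so far are convex programs. With B-spline features they reduce to clipping each coefficient, so the law is in closed form.

**Theorem 5.4 (Rates).** *Let Assumptions 5.1 and 5.2 hold, fix $s\ge1$, and put*
$$p_*=\max\{2,n/s\}.$$
*There is a B-spline multilevel law, with finitely many active parameters at each time, that succeeds for every $h\in\Lambda^s$ and satisfies*
$$\int_0^\infty|e(t)|^p\,dt<\infty\qquad\text{for every }p>p_*.$$
*If $s>1$, then $u(\cdot,t)$ is also Lipschitz on $X$ uniformly in $t$.*

## 6 Lower bounds

A *test system* on a ball $X$ is an instance of (3.1) with $g=0$, $f=\dot x_d$ and $x\equiv x_d$, where $x_d$ is a $C^1$ path in $X$ of speed at most one. Its error is scalar and obeys
$$
\dot e=f_e(e)+\langle b(t),u(x,t)-h(x)\rangle,\qquad e(0)=0,\tag{6.1}
$$
with $b$ continuous and $|b|\le2$. The system is *linear* if $f_e(e)=-e$ and *cubic* if $f_e(e)=-e^3$.

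With $Q=e^2/2$ we have $v=be$. Test systems satisfy Assumptions 3.1–3.3, and Assumption 5.1 with a slightly larger ball. Linear ones also satisfy Assumption 5.2. To read $e$ as a state tracking error, append it to the state as a coordinate that $h$ and $u$ ignore.

**Theorem 6.1 (The law (4.1) needs the RKHS).** *Let $X$ be a ball on which $\mathcal H$ does not vanish identically. Suppose $h$ is locally Lipschitz and agrees on $X$ with no element of $\mathcal H$. Then for every $\gamma>0$ there is a cubic test system on $X$ for which (4.1) gives $\sup_t|e(t)|=\infty$.*

For the Gaussian kernel, this applies on every ball to every real-analytic $h$ that does not vanish at infinity. Indeed, an element of $\mathcal H$ that agreed with $h$ on a ball would agree with it everywhere.

To treat arbitrary laws, define a *causal scheme* as a deterministic rule that assigns a global solution $(e,u)$ of (6.1) to each linear test system and each uncertainty under consideration. We require only that $u(\cdot,t)$ be determined by $x_d$, $b$ and $\langle b,h(x_d)\rangle$ on $[0,t]$. Such a scheme may even use the exact value of $\dot e$.

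**Theorem 6.2 (Optimality).** *Fix a causal scheme.*

*(i) Suppose it always has $u(\cdot,t)\in\mathcal H$, and let $h\in\Lambda^1\setminus\overline{\mathcal H}$. Then on some linear test system, either the gain is not finite or $e(t)\not\to0$.*

*(ii) For every $s\ge1$ and every ball $X$, there are $h\in\Lambda^s$ and a linear test system on $X$ for which either the gain is not finite, or $\int_0^\infty|e|^p\,dt=\infty$ for all $1\le p<p_*$.*

## 7 Conclusions and future directions

Local membership in the RKHS is necessary for the standard kernel law to work on all admissible systems. For kernel laws with finite gain in general, the corresponding condition is only membership in the closure. With a universal kernel, this adds nothing to local Lipschitz continuity.

The multilevel law uses more of the nominal design than (4.1), namely $\rho$, $\mu_2$ and a bound on $v$. The constructions in Theorems 4.2 and 5.3(i) use finite nets, and we make no claim about their computational efficiency. Our rates leave open the endpoint $p=p_*$, and whether the exponent $p_*$ can be reached without knowing $s$. Measurement noise is also not treated.

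## Appendix A. Preliminary results

**Lemma A.1.** *Let $\Pi$ be the projection onto a closed convex set $\mathcal C$ in a Hilbert space. Suppose $\mathcal C$ contains every point within distance $\varepsilon\ge0$ of $\alpha$. Then*
$$D(z)=\tfrac12\|z-\alpha\|^2-\tfrac12\|z-\Pi z\|^2$$
*is $C^1$ with gradient $\Pi z-\alpha$, and*
$$D(z)\ge\tfrac12\|\Pi z-\alpha\|^2+\varepsilon\|z-\Pi z\|.$$

*Proof.* Half the squared distance to a closed convex set is $C^1$ with gradient $z-\Pi z$, which gives the first claim. Expanding the square,
$$D(z)=\tfrac12\|\Pi z-\alpha\|^2+\langle z-\Pi z,\Pi z-\alpha\rangle.$$
If $z\ne\Pi z$, apply the projection inequality $\langle z-\Pi z,\Pi z-\alpha'\rangle\ge0$ to the point $\alpha'=\alpha+\varepsilon(z-\Pi z)/\|z-\Pi z\|$ of $\mathcal C$. ∎

The weight $\omega$ need not be Lipschitz at zero. The next lemma shows that the update is Lipschitz nonetheless.

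**Lemma A.2.** *For each $j$ and $q^*<\bar Q$, the map $e\mapsto w_j(Q(e,t))\nabla Q(e,t)$ is Lipschitz on $\{Q\le q^*\}$, uniformly on bounded time intervals.*

*Proof.* Fix a ball containing these sublevel sets. Let $L>0$ bound both $|\nabla Q|$ and its Lipschitz constant on the ball enlarged by one. For $e$ in the smaller ball,
$$0\le Q(e-\nabla Q/L,t)\le Q-|\nabla Q|^2/(2L).$$
Hence $|\nabla Q|\le\sqrt{2LQ}$. It follows that $\sqrt Q$ is Lipschitz there, by differentiating $\sqrt{Q+\eta}$ and letting $\eta\downarrow0$.

On each interval $(q_{i+1},q_i)$ with $i\ge1$ we have $q\,\omega'(q)\le4/3$. So $q\,w_j'(q)$ is bounded almost everywhere on $(0,q^*]$, and for $0<q'\le q\le q^*$,
$$|w_j(q)-w_j(q')|\le C\log(q/q')\le2C\,\frac{\sqrt q-\sqrt{q'}}{\sqrt{q'}}.$$
With $q=Q(e,t)\ge q'=Q(e',t)$, this gives
$$|w_j(q)-w_j(q')|\,|\nabla Q(e',t)|\le C|e-e'|.$$
The same bound holds when $q'=0$, because then $\nabla Q(e',t)=0$. Adding $w_j(q)|\nabla Q(e,t)-\nabla Q(e',t)|\le C|e-e'|$ proves the lemma. ∎

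## Appendix B. Omitted proofs for Section 4

### B.1 Proof of Proposition 4.1

On a bounded time interval, only finitely many $z_j$ are nonzero. Projections are nonexpansive. By Lemma A.2, between activation times the closed loop is therefore a locally Lipschitz differential equation in a Hilbert space, defined where $Q<\bar Q$. It has a unique local solution. The following estimates hold while this solution exists and $x\in X$.

Let $D_j$ be the function of Lemma A.1 for $(\mathcal C_j,\alpha_j)$. Put $\Omega(q)=\int_0^q\omega$ and
$$V=\Omega(Q)+\sum_{j\ge0}\frac{\omega_j}{\gamma_j}D_j(z_j).$$
Every term is nonnegative. Since $D_j(0)=\|\alpha_j\|^2/2$, condition (4.4) gives $V(t_0)<\infty$. Only finitely many terms vary on a bounded time interval, so we may differentiate termwise.

Set $\sigma_j=\langle v,\Psi_j(x)(\Pi_jz_j-\alpha_j)\rangle$. Then $|\sigma_j|\le2a_j|v|$ for $j\ge1$, and
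$$\dot Q\le-\rho(|e|)+\sum_{j\ge0}\sigma_j,\qquad \frac{d}{dt}D_j(z_j)=-\mathbf 1\{t\ge T_j\}\,w_j(Q)\,\sigma_j.$$
The terms with $j=0$ cancel in $\dot V$, leaving
$$
\dot V\le-\omega(Q)\rho(|e|)+\sum_{j\ge1}\pi_j\sigma_j,\qquad
\pi_j=\omega(Q)-\mathbf 1\{t\ge T_j\}\min\{\omega_j,\omega(Q)\}.
$$
There are two kinds of terms.

- If $q_j<Q$, we use $0\le\pi_j\le\omega(Q)$. By (4.2), these terms sum to at most $\frac12\omega(Q)\rho(|e|)$.
- If $Q\le q_j$, then $\omega(Q)\le\omega_j$. Hence $0\le\pi_j\le\omega_j\mathbf 1\{t<T_j\}$ and $|\sigma_j|\le2a_jG_j$.

Integrating gives
$$
V(t)+\frac12\int_{t_0}^t\omega(Q)\rho(|e|)\,d\tau\le V(t_0)+2\sum_{j\ge1}\omega_ja_jG_jT_j<\infty.\tag{B.1}
$$

Since $\Omega(q)\to\infty$ as $q\uparrow\bar Q$, we obtain $\sup Q<\bar Q$. So $e$, $v$ and $\omega(Q)$ are bounded. By Lemma A.1, each $\Pi_jz_j$ is bounded, and so is $z_j$ when $\alpha_j$ is interior. Moreover, $\|u(\cdot,t)\|_X\le C_\Psi\|z_0\|+\sum_ja_j$ is bounded.

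All time derivatives in the closed loop are therefore bounded. At any finite endpoint, the state has a limit with $Q<\bar Q$, from which the solution continues. This proves the existence claims.

Suppose now that $x$ never reaches $\partial X$. Nonexpansiveness gives
$$\|u(\cdot,t)-u(\cdot,t')\|_X\le C_\Psi^2\int_{t'}^t\gamma\max\{1,\omega(Q)\}\,|v|\,d\tau,$$
so the gain is finite. Each term of the series for $u$ is Lipschitz on $X\times[t_0,\infty)$, and the series converges uniformly. Hence $u$ is uniformly continuous.

Finally, suppose $|e(t_k)|\ge2\eta>0$ along a sequence $t_k\to\infty$. As $\dot e$ is bounded, $|e|\ge\eta$ on infinitely many disjoint intervals of a fixed length. On these intervals $\omega(Q)\rho(|e|)\ge\omega(\mu_1(\eta))\rho(\eta)>0$, which contradicts (B.1). Thus $e\to0$. ∎

### B.2 Proof of Theorem 4.2

**Chaining.** Suppose that functions $h_j$, for $j\ge j_0\ge1$, satisfy $\|h_j-h\|_X\le a_{j+1}/4$. Then, on $X$,
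$$
h=h_{j_0}+\sum_{j>j_0}(h_j-h_{j-1}),\qquad\|h_j-h_{j-1}\|_X\le a_j/2.\tag{B.2}
$$

**Choice of weights.** Fix a ball $X$. Let $\mathcal L_j$ consist of the functions in $\overline{\mathcal H}$ whose supremum norm and Lipschitz constant on $X$ are at most $j$. By the Arzelà–Ascoli theorem, $\mathcal L_j$ is totally bounded in $\|\cdot\|_X$. By the definition of $\overline{\mathcal H}$, there is then a finite set $\mathcal N_j\subset\mathcal H$ that approximates every element of $\mathcal L_j$ to within $a_{j+1}/4$.

For $j\ge2$, let $M_j$ be the largest RKHS norm in $\mathcal N_j\cup\mathcal N_{j-1}$, and set
$$
\omega_j=\min\left\{\omega_{j-1},\ \frac{2^{-j}}{1+M_j^2+T_j}\right\}.\tag{B.3}
$$

Any $h\in\overline{\mathcal H}$ lies in $\mathcal L_j$ for all $j\ge j_0$, for some $j_0\ge1$. Pick approximants $h_j\in\mathcal N_j$ and put
$$\alpha_0=h_{j_0},\qquad\alpha_j=0\quad(1\le j\le j_0),\qquad\alpha_j=h_j-h_{j-1}\quad(j>j_0).$$
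By (B.2), $h=\sum_j\alpha_j$ on $X$ and $\alpha_j\in\operatorname{int}\mathcal C_j$. For $j\ge2$ we have $\|\alpha_j\|_{\mathcal H}\le2M_j$, so the terms of (4.4) are $O(j^22^{-j})$. Proposition 4.1 therefore applies on every ball to every $h\in\overline{\mathcal H}$.

**Restarts.** Suppose a copy of the law starts at time $t_k$, with $Q<\bar Q$ and frozen input $u(\cdot,t_k)\in\mathcal H$. It faces the uncertainty $h-u(\cdot,t_k)\in\overline{\mathcal H}$. By Proposition 4.1, it either runs forever or reaches the next restart with $Q<\bar Q$. At each time the input is a finite sum of elements of $\mathcal H$, so this argument can be iterated.

If there were infinitely many restarts, $e$ would be bounded on $[0,\sup_kt_k)$ while $x$ was unbounded. This contradicts Assumption 3.2. Hence some copy runs forever, and Proposition 4.1 with Assumption 3.2 gives claims 1 and 3.

For claim 2, $t\mapsto u(\cdot,t)$ is continuous at restarts. Between restarts,
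$$\|u(\cdot,t)-u(\cdot,t')\|_{\mathcal H}\le\sum_j\|z_j(t)-z_j(t')\|_{\mathcal H}.$$
The claim follows with $\bar\gamma=\gamma\max\{1,\omega(Q)\}$. ∎

### B.3 Proof of Theorem 4.3

After the last restart, $\dot x$ and $\dot e$ are bounded, and $u$ is bounded and uniformly continuous on $X\times[t_k,\infty)$. Each factor in the equation for $\dot e$ is therefore bounded and uniformly continuous along the trajectory. Since $e\to0$, Barbalat's lemma gives $\dot e\to0$. Uniform continuity and $f_e(0,t)=0$ give $f_e(e(t),t)\to0$. Subtracting proves the claim. ∎

## Appendix C. Omitted proofs for Section 5

### C.1 Two reductions

**Making level 0 finite-dimensional.** Suppose $T_1=0$ and $Z_0$ is an orthogonal sum of finite-dimensional blocks $Y_1,Y_2,\dots$. Update only the blocks with index at most
$$J(t)=\max\Big\{j:\ T_j\le t\ \text{ or }\ \max_{\tau\le t}\omega\big(Q(e(\tau),\tau)\big)\ge j\Big\}.$$

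**Lemma C.1.** *Let Assumption 5.1 hold, and let $h$ have a decomposition as in Proposition 4.1 with $\alpha_0\in Y_1\oplus\dots\oplus Y_{j_0}$. Then the modified law succeeds, conclusions 1–3 of that proposition hold, and $J(t)=\max\{j:T_j\le t\}$ for all large $t$.*

*Proof.* By Assumption 5.1, $x$ does not reach $\partial X$ while $Q<\bar Q$. As long as $J(t)<j_0$, we have $t<T_{j_0}$ and $\omega(Q)<j_0$. All states and derivatives are then bounded, so the solution exists up to a finite time $t_0$ with $J(t_0)\ge j_0$.

From $t_0$ on, $z_0-\alpha_0$ lies in the active blocks. The formula for $\frac{d}{dt}D_0(z_0)$ is therefore unchanged, and (B.1) holds. Thus $\omega(Q)$ is bounded, which implies that $J$ has finitely many jumps on bounded intervals and is eventually determined by the $T_j$. The rest of Section B.1 applies unchanged. ∎

**Lemma C.2.** *Under Assumption 5.2, $G_j\le C2^{-j}$, and $a_j=a2^{-j}$ satisfies (4.2) for small $a>0$. Moreover, let $\omega_j=2^{-(j-1)(p-2)}j^{-\beta}$ for $j\ge1$, with $p\ge2$ and $\beta\ge0$. Then conclusion 1 of Proposition 4.1 implies $e\in L^{p'}$ for every $p'>p$.*

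*Proof.* We have $|v|\le C|e|$, $Q\asymp|e|^2$, and $\sum_{q_j<Q}2^{-j}\le2\sqrt{Q/\bar Q}$. These give the first two claims. If $q_{j+1}\le Q<q_j$, then $|e|\asymp2^{-j}$ and $\omega(Q)\ge2^{-j(p-2)}(j+1)^{-\beta}$. Hence $|e|^{p'}\le C\omega(Q)\rho(|e|)$, with $C$ independent of $j$. ∎

### C.2 Proof of Theorem 5.3

Given integers $0=m_0<m_1<\cdots$, define for $j\ge1$
$$
Z_j=(\mathbb R^d)^{m_j},\qquad\Psi_j\alpha=m_j^{-1/2}\sum_{i\le m_j}\phi_i\,\alpha^i,\qquad\mathcal C_j=\{\alpha:\|\Psi_j\alpha\|_X\le a_j\}.
$$
At level $0$ take
$$Z_0=\ell^2(\mathbb N;\mathbb R^d),\qquad\Psi_0\alpha=\sum_{i\ge1}\frac{\phi_i\,\alpha^i}{i(1+|\xi_i|)},$$
and let $Y_j$ consist of the coordinates $m_{j-1}<i\le m_j$. These feature maps are Lipschitz and uniformly bounded. At time $t$, at most $2d\sum_{j\le J(t)}m_j$ parameters are active.

**Part (i).** Almost surely, the $(\xi_i,\theta_i)$ are dense in $\mathbb R^n\times[0,2\pi]$. The closed span of the $\phi_i$ in $C(X)$ then contains every sinusoid, so it equals $C(X)$ by the Stone–Weierstrass theorem.

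Repeat the construction of Section B.2 with $\Lambda^1$ in place of $\overline{\mathcal H}$. Choose $m_j$ large enough that $\mathcal N_j$ can be taken in the range of $\Psi_j$. Let $M_j$ bound the norms of fixed vectors in $Z_j$ representing the elements of $\mathcal N_j\cup\mathcal N_{j-1}$. Set $T_1=0$, and for $j\ge2$ choose increasing $T_j\to\infty$ with $N(T_j)\ge2d\sum_{i\le j}m_i$. Finally, define $\omega_j$ by (B.3).

For every $h\in\Lambda^1$, (B.2) now gives a decomposition satisfying (4.4), with $\alpha_0$ in finitely many blocks. Lemma C.1 proves success and the parameter count.

**Part (ii).** Take
$$a_j=a2^{-j},\qquad m_j=j4^j,\qquad T_j=2^{p(j-1)}-1,\qquad\omega_j=2^{-(j-1)(p-2)}j^{-4}.$$
Suppose $|\alpha|\le A$. We use Propositions 5.1 and 5.3 of BTS, which extend Rahimi and Recht (2008). For $\delta\in(0,1)$ and $m\ge1$, they give, with probability at least $1-\delta$, vectors $c^1,\dots,c^m$ of norm at most $A$ such that
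$$\Big\|\frac1m\sum_{i\le m}\phi_ic^i-h\Big\|_X\le\frac{CA\big(1+\sqrt{\log(2/\delta)}\big)}{\sqrt m}.$$
Here $C$ depends only on $X,\sigma,n,d$.

Apply this with $m=m_j$ and $\delta=j^{-2}$. By the Borel–Cantelli lemma, almost surely there are such approximants $h_j$ for all large $j$, and
$$\|h_j-h\|_X\le C2^{-j}\sqrt{(\log j)/j}\le a_{j+1}/4.$$
In $Z_j$, the function $h_j$ has a representative of norm at most $A$, and $h_{j-1}$ has one of norm at most $A\sqrt{m_j/m_{j-1}}\le3A$. So (B.2) gives a decomposition with $\|\alpha_j\|\le4A$ for $j\ge1$.

The terms of (4.4) are at most $C\omega_j(j^2+2^{(p-2)j})=O(j^{-2})$. Lemmas C.1 and C.2 give success and integrability. For large $t$ we have $2^{p(J-1)}\le t+1$, so the number of parameters is $O(J4^J)=O(t^{2/p}\log t)$. ∎

### C.3 Proof of Theorem 5.4

Fix an integer $r>s$. Let $\mathsf B_{i,k}$, $k\in\mathbb Z^n$, be the tensor-product cardinal B-splines of order $r$ on the grid $2^{-i}\mathbb Z^n$, and let $\mathcal S_i$ be their span. We use the following classical facts (see DeVore and Popov, 1988), applied componentwise.

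- For each $i$, the $\mathsf B_{i,k}$ are nonnegative and sum to one. They are $C2^i$-Lipschitz and supported on the cubes $2^{-i}(k+[0,r]^n)$.
- The spaces are nested, $\mathcal S_i\subset\mathcal S_{i+1}$.
- The coefficients of $S\in\mathcal S_i$ are bounded by $C\|S\|_{\mathbb R^n}$, with $C$ independent of $i$.
- For compactly supported $\varphi\in\Lambda^s$, there are $S_i\in\mathcal S_i$ with $\|S_i-\varphi\|_{\mathbb R^n}\le C_\varphi2^{-is}$.

**The law.** For $j\ge1$ set
$$
i_j=\Big\lceil\frac{j+\log_2j}{s}\Big\rceil,\quad a_j=a2^{-j},\quad T_j=j-1,\quad\omega_j=2^{-(j-1)(p_*-2)}j^{-4-n/s}.
$$
Let $\Psi_j\alpha=\sum_k\mathsf B_{i_j,k}\,\alpha^k$, where the sum runs over the splines whose supports meet $X$. There are $n_j\le C(j2^j)^{n/s}$ of them. Take $Z_j=(\mathbb R^d)^{n_j}$ and
$$\mathcal C_j=\{\alpha:|\alpha^k|\le a_j\text{ for all }k\}.$$
Then $\Pi_j$ clips each coefficient, and $\|\Psi_j\alpha\|_X\le a_j$ on $\mathcal C_j$. Also $\|\Psi_j(x)\|\le1$, and
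$$\sum_k|\mathsf B_{i_j,k}(x)-\mathsf B_{i_j,k}(y)|\le C2^{i_j}|x-y|.\tag{C.1}$$
At level $0$ take blocks $Y_j=Z_j$ and let $\Psi_0$ act on $Y_j$ as $2^{-j-i_j}\Psi_j$. By (C.1), $\Psi_0$ is bounded and Lipschitz.

**The decomposition.** Multiply $h$ by a smooth compactly supported cutoff equal to one on $X$, and let $S_i$ be the spline approximants of the product. Since $2^{-si_j}\le2^{-j}/j$, the coefficients of $S_{i_j}-S_{i_{j-1}}\in\mathcal S_{i_j}$ are $O(2^{-j}/j)$. They are therefore at most $a_j/2$ for all $j$ beyond some $j_0$.

For $j>j_0$, let $\alpha_j$ consist of these coefficients for the splines meeting $X$. Put $\alpha_j=0$ for $1\le j\le j_0$, and let $\alpha_0\in Y_{j_0}$ represent $S_{i_{j_0}}$ on $X$. Then $h=\sum_j\Psi_j\alpha_j$ on $X$, and for $j\ge1$,
$$\frac{\omega_j\|\alpha_j\|^2}{\gamma_j}\le Cj^2\omega_jn_ja_j^2\le Cj^{-2}\,2^{j(n/s-p_*)}\le Cj^{-2}.$$
The remaining terms of (4.4) are $O(j4^{-j})$. Lemmas C.1 and C.2 give success and integrability.

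Finally, (C.1) bounds the Lipschitz constant of $u(\cdot,t)$ by
$$C\|z_0(t)\|+C\sum_{j\ge1}a_j2^{i_j}\le C+C\sum_{j\ge1}j^{1/s}2^{-j(1-1/s)},$$
which is finite and independent of $t$ when $s>1$. ∎

## Appendix D. Omitted proofs for Section 6

### D.1 Probing the input

Let $\beta(\tau)=2\sin^2(\pi\tau)$ on $[0,1]$. It vanishes at both endpoints and satisfies $\int\beta=1$, $\int\beta^2=3/2$ and $|\beta'|\le2\pi$.

A *probe* at $y\in X$, with unit direction $c\in\mathbb R^d$ and strength $\kappa\in(0,1]$, is an interval $I=[t_0,t_0+\kappa^{-2}]$ on which
$$x_d=y,\qquad b(t)=\kappa\,\beta(\kappa^2(t-t_0))\,c.$$
In all constructions below, the path travels between resting points with $b=0$, starting and stopping with zero velocity. Hence $x_d$ is $C^1$ and $b$ is continuous.

**Lemma D.1.** *If a trajectory of (6.1) has gain $\Gamma$ on $X$, then on every probe*
$$|\langle c,u(y,t_0)-h(y)\rangle|\le(2\Gamma+5)\,\kappa\int_I\big(|e|+|f_e(e)|\big)\,dt.$$

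*Proof.* Write $\chi(t)=\beta(\kappa^2(t-t_0))$ and $\delta(t)=\langle c,u(y,t)-h(y)\rangle$. Finite gain gives $|\delta(t)-\delta(t_0)|\le2\Gamma\kappa\int_I|e|$. Multiply $\dot e=f_e(e)+\kappa\chi\delta$ by $\chi$ and integrate by parts:
$$\kappa\int_I\chi^2\delta=-\int_I\big(\dot\chi e+\chi f_e(e)\big).$$
Since $\int_I\chi^2=\frac32\kappa^{-2}$, it follows that
$$\frac3{2\kappa}\Big(|\delta(t_0)|-2\Gamma\kappa\int_I|e|\Big)\le2\pi\int_I|e|+2\int_I|f_e(e)|.$$
Rearrange and use $4\pi/3<5$. ∎

### D.2 Proof of Theorem 6.1

Regard $u(t)=u(\cdot,t)$ as an element of $\mathcal H$, with norm $\|\cdot\|$. On a cubic test system, (4.1) gives
$$\frac d{dt}\Big(\frac{e^2}2+\frac{\|u\|^2}{2\gamma}\Big)=-e^4-e\langle b,h(x)\rangle\le C,$$
so solutions are global. The gain on $X$ is at most $\Gamma=\gamma\sup_{x,y\in X}\|\mathsf K(x,y)\|$.

**Step 1: a functional that is small on $\mathcal H$ and large on $h$.** A finite sum $\ell(\varphi)=\sum_i\langle c_i,\varphi(y_i)\rangle$ with $y_i\in X$ has the representer $\psi_\ell=\sum_i\mathsf K(\cdot,y_i)c_i$.

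Suppose $|\ell(h)|\le C\|\psi_\ell\|$ for all such $\ell$. Then $\psi_\ell\mapsto\ell(h)$ is a well-defined bounded linear functional, and the Riesz theorem gives an element of $\mathcal H$ equal to $h$ on $X$. This is excluded. By scaling, $\ell(h)$ can therefore be made arbitrarily large while $\|\psi_\ell\|$ stays below any given positive number.

**Step 2: a periodic tour.** Fix $y_0\in X$ and a unit vector $c_0$ with $\psi_0:=\mathsf K(\cdot,y_0)c_0\ne0$. Suppose the path is at rest at $y_0$, with input $u^0$ and any error. Given $D>0$, we will continue the test system for a finite time, ending at $y_0$, so that
$$\langle c_0,u(y_0)-u^0(y_0)\rangle\ge\tfrac12D\|\psi_0\|^2-\|\psi_0\|.\tag{D.1}$$

Let $R=2D\|\psi_0\|+2$. Take $\ell(\varphi)=\langle c_0,\varphi(y_0)\rangle+\ell_1(\varphi)$ with $\|\psi_{\ell_1}\|\le\|\psi_0\|/2$. Its representer $\psi$ satisfies
$$\|\psi\|\le\tfrac32\|\psi_0\|,\qquad\langle\psi_0,\psi\rangle\ge\tfrac12\|\psi_0\|^2.$$
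By Step 1, we can choose $\ell_1(h)$ so large that
$$\ell(u-h)\le-2\qquad\text{whenever }\|u-u^0\|\le R.\tag{D.2}$$

Write $\ell(\varphi)=\sum_i\langle c_i,\varphi(y_i)\rangle$. Choose a periodic path, of period $P$, that starts at $y_0$ and rests for unit time at each $y_i$. Let $\bar b=P\beta\,c_i$ during the rest at $y_i$, and $\bar b=0$ otherwise. Over one period, the mean of $\mathsf K(\cdot,x)\bar b$ is $\psi$. For fixed $u$, the mean of $\langle\bar b,(u-h)(x)\rangle$ is $\ell(u-h)$.

Let $\varepsilon>0$ be small. First wait at $y_0$ with $b=0$ until $|e|\le\varepsilon^{1/2}$, which leaves $u$ unchanged. Then follow the tour with $b=\varepsilon^{3/2}\bar b$, so that $|b|\le2$. The variable $E=\varepsilon^{-1/2}e$ starts in $[-1,1]$, and
$$\dot E=\varepsilon\big(-E^3+\langle\bar b,(u-h)(x)\rangle\big),\qquad\dot u=-\gamma\varepsilon^2E\,\mathsf K(\cdot,x)\bar b.$$

**Step 3: drift.** In this step, implied constants depend on neither $\varepsilon$ nor the number of periods. While $\|u-u^0\|\le R$, the forcing in the equation for $E$ is $O(1)$, so $E=O(1)$. Within one period, $E$ changes by $O(\varepsilon)$ and $u$ by $O(\varepsilon^2)$. The values after $k$ periods therefore satisfy
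$$
\begin{aligned}
E_{k+1}&=E_k+\varepsilon P\big(-E_k^3+\ell(u_k-h)\big)+O(\varepsilon^2),\\
u_{k+1}&=u_k-\gamma\varepsilon^2PE_k\psi+O(\varepsilon^3).
\end{aligned}
$$
For small $\varepsilon$, (D.2) gives $E_{k+1}\le E_k-\varepsilon P/2$ when $E_k\ge-1$. When $E_k<-1$, we have $E_{k+1}\le-1/2$. Hence $E_k\le-1/2$ for all $k\ge3/(\varepsilon P)$.

Put $S_k=-\gamma\varepsilon^2P\sum_{i<k}E_i$. Then
$$u_k=u^0+S_k\psi+O(k\varepsilon^3),\qquad S_k\ge\tfrac12\gamma\varepsilon^2Pk-O(\varepsilon).$$
Continue the tour until the first $k$ with $S_k\ge D$. Up to and including that index, $k=O(\varepsilon^{-2})$ and $|S_k|\le D+O(\varepsilon)$. Thus
$$\|u_k-u^0\|\le\tfrac32D\|\psi_0\|+O(\varepsilon)\le R-1.$$
The next period consequently stays within distance $R$ of $u^0$. By induction, the estimates remain valid until the tour stops, and it does stop. At that time $\|u-u^0-D\psi\|=O(\varepsilon)\le1$. Taking the inner product with $\psi_0$ proves (D.1).

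**Step 4: bursts.** Follow the tour by a probe at $y_0$ with direction $c_0$ and strength one. By (D.1) and Lemma D.1, a sufficiently large $D$ makes $\max|e|$ on this probe exceed any prescribed number. Repeat Steps 2–4 with the numbers $1,2,3,\dots$. Each stage lasts at least unit time, so the stages define a test system on $[0,\infty)$ with unbounded error. ∎

### D.3 Proof of Theorem 6.2

**Part (i).** Choose a ball $X$ and $\eta>0$ with $\|\varphi-h\|_X\ge\eta$ for all $\varphi\in\mathcal H$. Build the test system in stages. At the start of each stage, choose $y\in X$ and a unit vector $c$ with $\langle c,u(y,t)-h(y)\rangle\ge\eta$. Travel to $y$ and probe with strength one. Causality makes this recursion well defined.

If the resulting trajectory has finite gain $\Gamma$, then $u$ does not change on $X$ during travel, because $v=0$ there. Lemma D.1 gives $\int_I|e|\ge\eta/(4\Gamma+10)$ on infinitely many nonoverlapping unit intervals. Hence $e\not\to0$.

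**Part (ii).** Inside $X$, choose disjoint parallel slabs with a common cross-section and thicknesses proportional to $i^{-2}$. For each large $i$, place on the order of $2^{in}/i^2$ disjoint balls of radius $2^{-i}$ in the $i$-th slab. Enumerate their centers $y_k$ and radii $r_k$. Then $r_k\to0$, and $\sum_kr_k^\lambda=\infty$ for every $\lambda<n$.

Let $\zeta$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. For a fixed unit vector $c$ and signs $\epsilon_k$, put
$$h(x)=c\sum_k\epsilon_k\,r_k^s\,\zeta\Big(\frac{x-y_k}{r_k}\Big).$$
Write $s=k_0+\vartheta$ with $k_0$ an integer and $0<\vartheta\le1$. The derivatives of order at most $k_0$ of the $k$-th summand are $O(r_k^\vartheta)$. Those of order $k_0$ have uniformly bounded $\vartheta$-Hölder seminorms. Since the supports are disjoint, the series converges in $C^{k_0}$, and at most two summands contribute to any Hölder quotient. Thus $h\in\Lambda^s$ for every choice of signs.

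Probe $y_1,y_2,\dots$ in order, with direction $c$ and strengths $\kappa_k$. At the start $t_k$ of the $k$-th probe $I_k$, the input depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. We can therefore choose the signs recursively so that
$$|\langle c,u(y_k,t_k)-h(y_k)\rangle|\ge r_k^s.$$
If the resulting trajectory has finite gain $\Gamma$, Lemma D.1 and Jensen's inequality give, for $p\ge1$,
$$
\int_{I_k}|e|^p\ge\kappa_k^{2(p-1)}\Big(\int_{I_k}|e|\Big)^p\ge\frac{r_k^{sp}\,\kappa_k^{p-2}}{(4\Gamma+10)^p}.
$$
If $n/s\ge2$, take $\kappa_k=1$; the sum over $k$ then diverges for every $p<n/s$. If $n/s<2$, take $\kappa_k=\exp(-1/r_k)$; the terms then tend to infinity for every $p<2$. In both cases $\int_0^\infty|e|^p\,dt=\infty$ for all $1\le p<p_*$. ∎
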